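\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Sharp Sample Complexity and Rate Limits of Online EM for Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric mixed linear regression (MLR) can be identified from streaming data by feeding soft labels into recursive least squares. Liu, Liu and Guo proposed this online expectation-maximization (EM) algorithm and studied its global convergence for rotation-invariant regressors, without a rate. This paper investigates how far their result can be made quantitative. We first prove that the mean field of the algorithm leaves its saddle points at a rate $\lambda<1$, for every rotation-invariant regressor law and every signal-to-noise ratio $\eta$. The constant $1$ is optimal. We then determine the exact exponent of the sample complexity for Gaussian regressors in dimension $d$, with an initial gain of order $1/d$. From a random initial estimate of fixed length, the algorithm needs $d^{1+1/(2\lambda)+o(1)}$ samples. This always exceeds $d^{3/2}$, whereas off-line EM needs a nearly linear number. Shrinking the initial estimate lowers the exponent to $1+1/(4\eta^2)$ and no further, and the best length is $d^{-1/4}$. Finally, for dependent regressors in any fixed dimension $d\ge2$ and for all initial values, the mean-square error is at least $n^{-\lambda-o(1)}$. Hence it never attains the rate $1/n$, and the expected convergence time is infinite.
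\end{abstract}

\begin{IEEEkeywords}
Mixed linear regression, online EM, sample complexity, lower bounds, saddle points
\end{IEEEkeywords}

\section{Introduction}
Mixed linear regression (MLR) describes input-output data produced by several linear sub-models when the active sub-model is not recorded \cite{quandt}. The standard identification method is the expectation-maximization (EM) algorithm \cite{dempster}. Its off-line form labels a whole batch of data with the current estimate. Its online forms \cite{titterington,cappe} label each sample once, on arrival, and need not store it.

For the symmetric two-component model with Gaussian regressors, off-line EM is well understood. Local convergence was proved in \cite{bwy}. Kwon et al.\ \cite{kwon} located the saddle points of the likelihood and proved global convergence. At fixed accuracy and signal-to-noise ratio (SNR), their sample-splitting scheme uses $d$ samples up to logarithmic factors. Finer results are given in \cite{kwon2,luo}. Nearly linear sample sizes also suffice for online gradient descent in the related phase retrieval problem \cite{tan,bagj}.

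Liu, Liu and Guo \cite{llg} proposed an online EM algorithm whose M-step is recursive least squares (LS), so that there is no step size to tune. By the ordinary differential equation (ODE) method \cite{ljung}, they obtained almost sure global convergence for dependent regressors with a rotation-invariant law. They also showed that the limiting clustering performance equals that for a known parameter. Their later work gives a local theory with rates for several sub-models \cite{llg2}, and almost sure rates for a different algorithm that requires unbalanced labels \cite{llg3}.

These results leave two questions about the algorithm of \cite{llg}. Firstly, how many samples does it need to find the parameter from an uninformed start? Secondly, does almost sure convergence come with the usual mean-square error of order $1/n$? Both depend on the time spent near saddle points, which non-convergence theorems such as \cite{pemantle,raimond} do not quantify. With gains of order $1/k$, rates are known to depend on eigenvalues of the mean field (cf.\ \cite{bdf} for streaming principal components). In \cite{llg} the constant in the gain is fixed by LS, so these eigenvalues are determined by the model.

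In this paper we answer both questions. The contributions are as follows.
\begin{itemize}
\item We prove that the unstable eigenvalue $\lambda$ at the saddle points is less than $1$ throughout the rotation-invariant class of \cite{llg}, and that it tends to $1$ at high SNR.
\item For Gaussian regressors and an initial gain of order $1/d$, we find the exact exponent of the sample complexity when the initial estimate has length $d^{-\gamma}$, for every $\gamma\ge0$. The exponent exceeds $3/2$ at $\gamma=0$, is smallest at $\gamma=1/4$, and always exceeds $1$. To our knowledge, this is the first polynomial separation between online and off-line EM for MLR.
\item For dependent regressors in fixed dimension, we show that no initial values give a mean-square error of order $1/n$, a finite expected convergence time, or a logarithmic expected clustering regret.
\end{itemize}

Several ideas are borrowed. Our auxiliary trajectory is a version of the leave-one-coordinate-out device of \cite{ccfm,wuzhou}, and our anti-concentration argument follows the coupling method of \cite{chatterjee}. That a small initial value acts like a power iteration is known in matrix recovery \cite{stoger}. Polynomial probabilities of long stays near an unstable equilibrium are familiar from small-noise diffusions \cite{kifer,bakhtin}.

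Section \ref{pf} formulates the problem and Section \ref{alg} recalls the algorithm. The theorems are stated in Section \ref{main} and proved in Section \ref{proofs}. Section \ref{concl} concludes, and the Appendix contains the auxiliary proofs.

\section{Problem Formulation}\label{pf}
\subsection{Basic Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\nabla f$ for a Jacobian, and $a_+=\max\{a,0\}$. The positive constants $c$ and $C$ may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $d\to\infty$. The symbols $O_P$ and $o_P$ refer to the same limit. Expectation over the noise $w$ alone is denoted by $\E_w$.

\subsection{Problem Statement}
Consider the symmetric MLR model
\begin{equation}\label{model}
y_{k+1}=z_k\beta^{*\top}\phi_k+w_{k+1},\qquad k\ge0,
\end{equation}
with regressors $\phi_k\in\R^d$, $d\ge2$, hidden labels $z_k\in\{-1,1\}$ and an unknown parameter $\beta^*\ne0$. The estimation error is
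\[
\varrho(\beta)=\min\{\|\beta-\beta^*\|,\|\beta+\beta^*\|\}.
\]
The clustering rule of \cite{llg} assigns the label $\sgn(y\beta^\top\phi)$ to a sample $(\phi,y)$. Let $\err(\beta)$ be the probability that it mislabels an independent sample, minimized over the two ways of naming the clusters. We ask how large $n$ must be for $\varrho(\beta_n)$ to be small, and how fast $\E\varrho^2(\beta_n)$ and $\E\err(\beta_n)-\err(\beta^*)$ can decay.

\section{The Online EM Algorithm}\label{alg}
Let $\sigma^2$ be the noise variance and $\psi(u,y)=y\tanh(uy/\sigma^2)$. Algorithm 1 of \cite{llg} starts from $\beta_0\ne0$ and $P_0>0$, and computes
\begin{equation}\label{em}
\begin{aligned}
\beta_{k+1}&=\beta_k+P_{k+1}\phi_k\big[\psi(\beta_k^\top\phi_k,y_{k+1})-\beta_k^\top\phi_k\big],\\
P_{k+1}^{-1}&=P_k^{-1}+\phi_k\phi_k^\top .
\end{aligned}
\end{equation}
With $S_k=P_k^{-1}$ and $h_k=S_k\beta_k$, the first equation becomes
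\begin{equation}\label{hk}
h_{k+1}=h_k+\phi_k\psi(\beta_k^\top\phi_k,y_{k+1}).
\end{equation}

The recursion commutes with rescaling of the output and with invertible linear transformations of the regressor. We therefore normalize $\sigma=1$ and $\E[\phi_k\phi_k^\top]=I$, so that $\eta=\|\beta^*\|$ is the SNR. Put $\nu=\beta^*/\eta$ and $\Pi=I-\nu\nu^\top$. The ODE associated with (\ref{em}) is
\begin{equation}\label{ode}
\dot\beta=f(\beta)=M(\beta)-\beta,\qquad M(\beta)=\E[\phi\,\psi(\beta^\top\phi,y)],
\end{equation}
where $\phi$ has the law of $\phi_k$, $w\sim\mathcal N(0,1)$ is independent of $\phi$, and $y=\beta^{*\top}\phi+w$. The field $f$ is the gradient of $\E\log\cosh(y\beta^\top\phi)-\|\beta\|^2/2$, and
\[
\nabla M(\beta)=\E[\phi\phi^\top y^2\sech^2(y\beta^\top\phi)]\ge0 .
\]

\section{Main Results}\label{main}
We use the following assumptions.

\begin{assumption}\label{a1}
The noise $\{w_{k+1}\}$ is i.i.d.\ $\mathcal N(0,1)$ and independent of the sequence $\{(\phi_k,z_k)\}$.
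\end{assumption}

\begin{assumption}\label{a2}
The sequence $\{\phi_k\}$ is stationary and ergodic. Its marginal law has a rotation-invariant density and a finite fourth moment.
\end{assumption}

\begin{remark}
Since $\psi$ is even in $y$, we may replace $y_{k+1}$ by $z_ky_{k+1}$ and $w_{k+1}$ by $z_kw_{k+1}$. Thus the law of the labels plays no role, and we take $z_k\equiv1$ in the proofs. After normalization, Assumption \ref{a2} covers every stationary centered Gaussian autoregression with nonsingular covariance.
\end{remark}

\subsection{The Escape Rate at the Saddle Points}
Take a unit vector $\xi\perp\nu$ and let $U=\xi^\top\phi$, $V=\nu^\top\phi$. For $b>0$ define
\[
F(b)=b^{-1}\E[Uy\tanh(bUy)],\qquad J(b)=\E[V^2y^2\sech^2(bUy)],
\]
and extend both functions continuously to $b=0$. Both are decreasing, and $F'(b)<0$ for $b>0$. Since $F(0)=1+\eta^2\E[U^2V^2]>1$ and $F(\infty)=0$, there is a unique $\bar b>0$ with $F(\bar b)=1$. Set
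\begin{equation}\label{lam}
\mathcal S=\{\beta:\nu^\top\beta=0,\ \|\beta\|=\bar b\},\qquad \lambda=J(\bar b)-1 .
\end{equation}
We also write $H(x)=\tanh x+x\sech^2x$, so that $\partial_y\psi(u,y)=H(uy)$.

\begin{proposition}\label{prop}
Under Assumption \ref{a2}, the zero set of $f$ is $\{0,\beta^*,-\beta^*\}\cup\mathcal S$. If $\zeta\perp\nu$ and $\|\zeta\|=b>0$, then $M(\zeta)=F(b)\zeta$, and the largest eigenvalue of $\nabla M(\zeta)$ is $J(b)$, with eigenvector $\nu$. Moreover,
\begin{equation}\label{JF}
J(b)-F(b)=\frac{\eta}{b}\,\E[UVH(bUy)]>0 .
\end{equation}
\end{proposition}

\begin{remark}
For Gaussian regressors, the sphere $\mathcal S$ and its instability were found in \cite{kwon}. The sphere is absent from the limit set used in the proof of \cite[Theorem 1]{llg}. None of our arguments relies on that theorem.
\end{remark}

\begin{theorem}\label{t1}
Under Assumption \ref{a2}, for every $\eta>0$,
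\[
\Big(1-\frac{3}{2\eta}\Big)_+<\lambda<\min\big\{1,\ 2\eta^2\E[U^2V^2]\big\}.
\]
\end{theorem}

\subsection{Sample Complexity}
We now let $d\to\infty$, with $\eta>0$, $\kappa>0$ and $\gamma\ge0$ fixed.

\begin{assumption}\label{a3}
The regressors are i.i.d.\ $\mathcal N(0,I_d)$. The initial values are deterministic, $P_0=(\kappa d)^{-1}I$, and
\[
\|\beta_0\|=d^{-\gamma+o(1)},\qquad \|\beta_0\|=O(1),\qquad |\nu^\top\beta_0|\le d^{-1/2+o(1)}\|\beta_0\| .
\]
\end{assumption}

\begin{remark}
The last condition holds w.h.p.\ if the direction of $\beta_0$, or that of $\beta^*$, is drawn uniformly. In LS, the matrix $P_0$ plays the role of a prior covariance. The order $1/d$ is that of a parameter with fixed length and unknown direction.
\end{remark}

For Gaussian regressors, $\lambda$ depends only on $\eta$. Let $t_\gamma=\gamma/\eta^2$ and
\[
\chi(t)=-\gamma-\tfrac12+3\eta^2\min\{t,t_\gamma\}+\lambda(t-t_\gamma)_+ .
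\]
This increasing function vanishes at
\begin{equation}\label{tstar}
t^*=\begin{cases}
\dfrac{\gamma}{\eta^2}+\dfrac{1-4\gamma}{2\lambda},&0\le\gamma\le\frac14,\\[3mm]
\dfrac{1+2\gamma}{6\eta^2},&\gamma\ge\frac14 .
\end{cases}
\end{equation}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a3} hold, and let $n=\lfloor d^{1+t}\rfloor$ with $t>0$ fixed. The following limits hold in probability as $d\to\infty$.
\begin{enumerate}
\item If $t<t^*$, then $\log|\nu^\top\beta_n|/\log d\to\chi(t)<0$. In particular, $\varrho(\beta_n)\ge\eta-o_P(1)$.
\item If $t>t^*$, then $\varrho(\beta_n)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The sample complexity is therefore $d^{1+t^*+o(1)}$, and below it the estimate is no closer to $\pm\beta^*$ than the zero vector. Theorem \ref{t1} has two consequences for this exponent.
\begin{itemize}
\item At $\gamma=0$ it equals $1+1/(2\lambda)$. This exceeds $3/2$ at every SNR and tends to $3/2$ as $\eta\to\infty$.
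\item Since $\lambda<2\eta^2$, it decreases in $\gamma$ on $[0,1/4]$ and increases afterwards. Its minimum is $1+1/(4\eta^2)$.
\end{itemize}
\end{remark}

\textbf{Example 1:} For $\eta=5$, a random start of unit length has an exponent between $1.5$ and $1.72$, while a start of length $d^{-1/4}$ has exponent $1.01$. For $\eta=1/4$, the exponent is at least $5$ for every $\gamma\ge0$.

\subsection{Convergence Rate and Clustering Performance in Fixed Dimension}
The last theorem allows dependent regressors and arbitrary initial values, including $\beta_0=\beta^*$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold, and fix $d\ge2$, $\beta_0\ne0$ and $P_0>0$. For every $\delta>0$, as $n\to\infty$,
\begin{equation}\label{tail}
P\big(\dist(\beta_n,\mathcal S)\le\delta\big)\ge n^{-\lambda-o(1)} .
\end{equation}
Consequently,
\[
\E\varrho^2(\beta_n)\ge n^{-\lambda-o(1)},\qquad
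\sum_{k=1}^n\E\big[\err(\beta_k)-\err(\beta^*)\big]\ge n^{1-\lambda-o(1)},
\]
and the number of times $k$ with $\varrho(\beta_k)>\eta/2$ has infinite expectation.
\end{theorem}

\begin{remark}
A bound of the form (\ref{tail}) with $\lambda>1$ would be compatible with a mean-square error of order $1/n$ and with logarithmic regret. By Theorem \ref{t1}, this case occurs for no regressor law in the class and no SNR.
\end{remark}

\section{Proofs of the Main Results}\label{proofs}
We often use the following \emph{sign rule}. If $G$ is odd and nonnegative on $(0,\infty)$, and $X$ is Gaussian with $\E X\ge0$, then $\E G(X)\ge0$. The inequality is strict if $G>0$ on $(0,\infty)$ and $\E X>0$. This follows by comparing the density of $X$ at $x$ and $-x$.

\subsection{Proof of Theorem \ref{t1}}
The following representation is classical \cite{bpy}. A proof is included in the Appendix.

\begin{lemma}\label{mix}
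There is a random variable $\Theta>0$ with $\sech^2x=\E e^{-\Theta x^2}$ for all real $x$. It satisfies $\E\Theta^{-1}=2\log2$ and $\E\Theta^{-4/3}\le1.685$.
\end{lemma}

For $r>0$, put $u=r\eta U$, $v=\eta V$, $y=v+w$ and $x=uy$. By rotation invariance,
\[
(u,v)=(rs\cos\vartheta,\ s\sin\vartheta),
\]
where $\vartheta$ is uniform and independent of the radius $s>0$. We prove each inequality conditionally on $s$, so the radial law will not matter.

\textbf{Step 1: The saddle radius satisfies $\bar b>r_0\eta$, where $r_0^2=2/7$.}

Take $r=r_0$ and $q=s^2/4$. The averages of $\cos^2\vartheta\sin^2\vartheta$, $\cos^4\vartheta$, $\cos^4\vartheta\sin^2\vartheta$ and $\cos^4\vartheta\sin^4\vartheta$ are $1/8$, $3/8$, $1/16$ and $3/128$. Hence
\[
\E[x^2|s]=(1+q)\E[u^2|s],\qquad
z^2:=\frac{\E[x^4|s]}{\E[x^2|s]}=\frac67\,q(3+q).
\]
The function $a\mapsto\tanh(\sqrt a)/\sqrt a=\int_0^1\sech^2(p\sqrt a)\,dp$ is convex by Lemma \ref{mix}. Jensen's inequality for the law weighted by $x^2$ gives
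\[
\E[x\tanh x|s]\ge(1+q)\frac{\tanh z}{z}\,\E[u^2|s].
\]
We have $(z\coth z)^2=z^2+z^2/\sinh^2z\le z^2+(1+z^2/3)^{-1}$, and
\[
\big[(1+q)^2-z^2\big]\Big(1+\frac{z^2}3\Big)=1+\frac q{49}\big(14-3q-2q^2+2q^3\big)>1 .
\]
The cubic is positive because $2q^2(q-1)$ is at least $-2$ on $[0,2]$ and at least $4q$ on $[2,\infty)$. Thus $z\coth z<1+q$, so $\E[x\tanh x]>\E u^2$. This says that $F(r_0\eta)>1$, as required.

\textbf{Step 2: An integral formula for $1-\lambda$.}

From now on $r=\bar b/\eta>r_0$. The equation $F(\bar b)=1$ and Gaussian integration by parts give
\[
\bar b^2=\E[x\tanh x]=\E[uv\tanh x]+\E[u^2\sech^2x].
\]
By (\ref{JF}), $\lambda\bar b^2=\E[uvH(x)]$. Subtracting, we get
\begin{equation}\label{oneminus}
(1-\lambda)\bar b^2=\E[u^2\sech^2x]-\E[u^2vy\sech^2x].
\end{equation}
The derivative $\partial_\vartheta\tanh x=(u^2/r-rvy)\sech^2x$ has mean zero. Therefore the first term on the right equals $r^2\E[vy\sech^2x]$.

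Define $T(u,v)=\E_w\tanh(u(v+w))$. On $u,v\ge0$, its partial derivatives $T_u=\E_w[y\sech^2(uy)]$ and $T_v$ are nonnegative, the former by the sign rule. The product $vT_u$ is even in each variable. Substituting $p=s\cos\vartheta$ and $v(p)=\sqrt{s^2-p^2}$ on a quarter circle, we obtain
\begin{equation}\label{Is}
(1-\lambda)\bar b^2=\frac{2r}{\pi}\,\E I(s),\qquad
I(s)=r\int_0^s(1-p^2)\,T_u(rp,v(p))\,dp .
\end{equation}
We show that $I(s)>0$ for every $s>0$. This is clear for $s\le1$. For $s>1$, put $v_1=\sqrt{s^2-1}$ and write $I=I_+-I_-$, where $I_+$ and $-I_-$ are the contributions of $[0,1]$ and $[1,s]$.

\textbf{Step 3: A lower bound for $I_+$.}

Since $v(p)$ decreases, $rT_u\ge\frac{d}{dp}T(rp,v(p))$. Integration by parts and monotonicity yield
\[
I_+\ge\int_0^12p\,T(rp,v(p))\,dp\ge\int_0^12p\,T(r_0p,v_1)\,dp .
\]
Let $\mathcal E(x)=\int_0^xe^{-p^2}dp$. Since $\sech^2x\ge e^{-x^2}$, the sign rule applies to $\tanh-\mathcal E$ and gives
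\[
T(u,v)\ge\E_w\mathcal E(u(v+w))=\mathcal E\big(uv/\sqrt{1+2u^2}\big).
\]
With $a=r_0v_1/\sqrt{1+2r_0^2}=v_1\sqrt{2/11}$, it follows that
\begin{equation}\label{Iplus}
I_+\ge W(v_1):=\int_0^12p\,\mathcal E(ap)\,dp
=\int_0^a\Big(1-\frac{p^2}{a^2}\Big)e^{-p^2}dp
\ge\frac{\sqrt\pi}2\Big(1-\frac{11}{4v_1^2}\Big).
\end{equation}
The last inequality comes from extending the integral to infinity. The function $W$ is concave and $W(0)=0$.

\textbf{Step 4: Two upper bounds for $I_-$.}

Fix $u,v>0$, and let $\Delta=1+2\Theta u^2$ and $Z=uv\sqrt{2\Theta/\Delta}$. Lemma \ref{mix} and a Gaussian integral give
\[
T_u(u,v)=\E\big[v\Delta^{-3/2}e^{-Z^2/2}\big].
\]
Using $Ze^{-Z^2/2}\le e^{-1/2}$ and $\Delta\ge2u\sqrt{2\Theta}$, we find $T_u\le e^{-1/2}\E\Theta^{-1}/(4u^2)\le0.2103\,u^{-2}$. Hence
\begin{equation}\label{Im1}
I_-\le\frac{0.2103}{r_0}\int_1^s(1-p^{-2})\,dp\le0.394\,(s+s^{-1}-2).
\end{equation}
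Using instead $Z^2e^{-Z^2/2}\le2/e$ and $\Delta\ge3(\Theta u^2)^{2/3}$, we find
\[
vT_u\le\frac{\E\Theta^{-4/3}}{e\sqrt3\,u^{8/3}}\le0.358\,u^{-8/3}.
\]
The maximum of $(p^2-1)p^{-8/3}$ is $3\cdot2^{-8/3}$, and $\int_1^sdp/v(p)=\arctan v_1$. Hence
\begin{equation}\label{Im2}
I_-\le0.358\cdot3\cdot2^{-8/3}\,r_0^{-5/3}\arctan v_1\le0.481\arctan v_1 .
\end{equation}

\textbf{Step 5: Comparison.}

As a function of $v_1$, the quantity $s+s^{-1}-2$ vanishes at $0$ and has the increasing derivative $(v_1/s)^3$. So the bound (\ref{Im1}) is convex in $v_1$. At $v_1=3$ it is below $0.583$, while $W(3)>0.615$. Thus $I_+>I_-$ for $0<v_1\le3$.

For $v_1\ge3$, put $p=1/v_1$. By (\ref{Iplus}) and (\ref{Im2}),
\[
I(s)\ge\frac{\sqrt\pi}2\Big(1-\frac{11p^2}4\Big)-0.481\Big(\frac\pi2-\arctan p\Big).
\]
The right side is concave on $[0,1/3]$. It exceeds $0.13$ at $0$ and $0.014$ at $1/3$, so it is positive. By (\ref{Is}), we conclude that $\lambda<1$.

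It remains to prove the other bounds. Equation (\ref{JF}) gives $\lambda>0$. With the sign rule for $2x-H(x)$, it also gives $\lambda<2\eta\E[U^2Vy]=2\eta^2\E[U^2V^2]$. Finally, the last expectation in (\ref{oneminus}) is nonnegative, and $\E_w\sech^2(uy)\le\sqrt{2/\pi}/|u|$. Therefore
\[
1-\lambda\le\frac{\sqrt{2/\pi}}{\bar b}<\frac{\sqrt{7/\pi}}{\eta}<\frac3{2\eta}.
\]
This proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t2}}
Constants in this subsection do not depend on $d$, and all times lie in $[0,n]$. Let $\mathcal F_k=\sigma\{\phi_j,w_{j+1}:j<k\}$ and $\E_k=\E[\cdot|\mathcal F_k]$. Define
\[
N_k=\kappa d+k,\qquad\rho_k=\sqrt{d/N_k},\qquad t_k=\frac{\log(N_k/N_0)}{\log d},\qquad V_k=\nu^\top\phi_k .
\]
Then $\rho_k\le\kappa^{-1/2}$, $\sum_{j\ge k}\rho_j/N_j\le C\rho_k$ and $t_n\to t$.

For Gaussian regressors, $F(0)=1+\eta^2$ and $J(0)=1+3\eta^2$. We will use the elementary bounds
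\begin{equation}\label{psib}
|\partial_u\psi|\le y^2,\qquad|\partial_u^2\psi|\le2|y|^3,\qquad|\partial_y\partial_u\psi|\le2|y|,\qquad|H'|\le2 .
\end{equation}
By H\"older's inequality, $M$ and $\nabla M$ are Lipschitz with constants independent of $d$.

Let $\Psi_T$ be the flow of (\ref{ode}). The next lemma is proved in the Appendix.

\begin{lemma}\label{flow}
For Gaussian regressors and $K\ge\sqrt{1+\eta^2}$, there are $\theta_0,c,C>0$, independent of $d$, with the following properties. If $\varrho(\beta)\le2\theta_0$, then $\varrho(\Psi_T\beta)\le e^{-cT}\varrho(\beta)$. If $\|\beta\|\le K$ and $|\nu^\top\beta|\ge a$ with $a\in(0,1)$, then $\varrho(\Psi_T\beta)\le\theta_0$ for all $T\ge C(1+\log(1/a))$.
\end{lemma}

We compare $\beta_k$ with the same algorithm run on the regressors $\Pi\phi_k$ and the original outputs. Precisely, define $\zeta_k\perp\nu$ by
\[
\Pi S_k\zeta_k=\tilde h_k,\qquad\tilde h_0=N_0\Pi\beta_0,\qquad
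\tilde h_{k+1}=\tilde h_k+\Pi\phi_k\,\tilde y_k,\qquad\tilde y_k=\psi(\zeta_k^\top\phi_k,y_{k+1}).
\]
For large $d$, the vectors $\zeta_k$ are almost surely nonzero. Put
\[
b_k=\|\zeta_k\|,\qquad U_k=\frac{\zeta_k^\top\phi_k}{b_k},\qquad
B_k=\prod_{j<k}\Big(1+\frac{J(b_j)}{N_j}\Big),\qquad A_k=\frac{N_0B_k}{N_k}.
\]
Given $\mathcal F_k$, the variables $U_k$, $V_k$ and $w_{k+1}$ are independent standard normals. The following lemma says that perturbations of (\ref{hk}) grow no faster than $B_k$.

\begin{lemma}\label{pert}
Let $g>0$ be $\mathcal F_m$-measurable. Let $\{D_k\}_{k\ge m}$ be adapted with $D_m=0$, and put $Y_k=D_{k+1}-D_k$ and $R_k^2=\|D_k\|^2+g^2B_k^2$. Suppose that, for $m\le k<\tau$ with $\tau$ a stopping time,
\begin{equation}\label{pertc}
\Big\|\E_kY_k-\frac{\nabla M(\zeta_k)D_k}{N_k}\Big\|\le\frac{\epsilon_kR_k}{N_k},\qquad
\E_k\|Y_k\|^2\le\frac{\epsilon_kR_k^2}{N_k},
\end{equation}
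where the $\epsilon_k$ are deterministic and $\sum_k\epsilon_k/N_k\le C$. Then $\max_{m\le k\le\tau}R_k/(gB_k)=O_P(1)$.
\end{lemma}
\begin{IEEEproof}
By Proposition \ref{prop}, $\|I+\nabla M(\zeta_k)/N_k\|=B_{k+1}/B_k$. Hence, for $k<\tau$,
\[
\E_k\|D_{k+1}\|^2\le\Big(\frac{B_{k+1}}{B_k}\|D_k\|+\frac{\epsilon_kR_k}{N_k}\Big)^2+\frac{\epsilon_kR_k^2}{N_k}.
\]
Since $B_{k+1}$ is $\mathcal F_k$-measurable, this gives $\E_k[R_{k+1}^2/B_{k+1}^2]\le(1+C\epsilon_k/N_k)R_k^2/B_k^2$. The product of these factors is bounded, and $R_m=gB_m$. The maximal inequality for nonnegative supermartingales proves the claim.
\end{IEEEproof}

\textbf{Step 1: A priori bounds.}

For standard Gaussian vectors, $\|\sum_{j<k}\phi_j\phi_j^\top-kI\|\le C(\sqrt{kd}+d)$ with probability at least $1-2e^{-d}$ \cite[Theorem 4.6.1]{vershynin}. Also $S_k\ge N_0I$. A union bound shows that w.h.p., for all $k\le n$,
\begin{equation}\label{mat}
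cN_kI\le S_k\le CN_kI,\qquad\|N_kP_k-I\|\le C\rho_k .
\end{equation}
The same bounds hold for $\Pi S_k\Pi$ on $\nu^\perp$ and its inverse.

An LS fit is an orthogonal projection of the data, and $|\psi(u,y)|\le|y|$. Thus $\beta_k^\top S_k\beta_k$ and $\zeta_k^\top S_k\zeta_k$ are at most $N_0\|\beta_0\|^2+\sum_{j<k}y_{j+1}^2$. Consequently $\|\beta_k\|\le C$ and $b_k\le C$ for all $k$, w.h.p.

In the conditional moment estimates below, the processes are stopped at the first $k$ at which a bound in use fails. Every such bound is $\mathcal F_k$-measurable.

\textbf{Step 2: The length of the auxiliary trajectory.}

Write $\|\tilde h_{k+1}\|^2=(1+X_k)\|\tilde h_k\|^2$, where
\[
X_k=\frac{2\tilde y_k\phi_k^\top\tilde h_k+\tilde y_k^2\|\Pi\phi_k\|^2}{\|\tilde h_k\|^2}.
\]
We have $\E_k[\Pi\phi_k\tilde y_k]=F(b_k)\zeta_k$ and $|\tilde y_k|\le b_k|U_k|y_{k+1}^2$. Together with (\ref{mat}), these give
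\[
\E_kX_k=\frac{2F(b_k)+O(\rho_k)}{N_k},\qquad\E_kX_k^2\le\frac C{N_k^2}.
\]
Since $\sum_kN_k^{-2}=O(1/d)$, the inequalities of Markov and Doob show that w.h.p.\ $\sum_kX_k^2\le d^{-1/2}$ and all partial sums of $X_k-\E_kX_k$ are $O(d^{-1/4})$. Moreover, $\log(N_kb_k/\|\tilde h_k\|)=O(\rho_k)$. Summing $\log(1+X_j)$, we obtain, uniformly in $i\le k$,
\begin{equation}\label{logb}
\log\frac{b_k}{b_i}=\sum_{j=i}^{k-1}\frac{F(b_j)-1}{N_j}+O(\rho_i+d^{-1/4}).
\end{equation}
The drift $F(b)-1$ is at most $\eta^2$, and it is positive for $b<\bar b$. Applying (\ref{logb}) from time $0$, and also along each run of times with $b_j<\bar b$, we get
\begin{equation}\label{bb}
cb_0\le b_k\le C\min\{1,\ b_0d^{\eta^2t_k}\}.
\end{equation}
So for every $\varepsilon>0$, we have $b_k\to0$ uniformly over $t_k\le t_\gamma-\varepsilon$.

We also have $b_k\to\bar b$ uniformly over $t_k\ge t_\gamma+\varepsilon$. To see this, choose $\theta\in(0,\bar b)$ with $(F(\theta)-1)(t_\gamma+\varepsilon/2)>\gamma$. By (\ref{logb}), $b_k\ge\theta$ at some time with $t_k\le t_\gamma+\varepsilon/2$, and $b_k\in[c\theta,C]$ afterwards. For $t_i\ge t_\gamma+\varepsilon/2$, the error in (\ref{logb}) is $o(1)$. Outside any neighborhood of $\bar b$, the drift points towards $\bar b$ and is bounded away from zero. Hence $b_k$ enters that neighborhood within a bounded increase of $\log N_k$, and then stays within $o(1)$ of it.

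Since $\log A_k=\sum_{j<k}(J(b_j)-1)/N_j+O(1/d)$, these two limits imply that w.h.p., uniformly in $k$,
\begin{equation}\label{Ak}
d^{-1/2}b_0A_k=d^{\chi(t_k)+o(1)},\qquad\max_{j\le k}b_j\le d^{o(1)}b_0A_k .
\end{equation}
The second relation follows from the first and (\ref{bb}).

\textbf{Step 3: An upper bound on $|\nu^\top\beta_n|$ for $t<t^*$.}

Let $\delta_k=\beta_k-\zeta_k$. Subtracting the two recursions gives the identity
\begin{equation}\label{ident}
S_k\delta_k=D_k+G_k\nu,
\end{equation}
where
\[
D_k=\sum_{j<k}\phi_j\big[\psi(\beta_j^\top\phi_j,y_{j+1})-\tilde y_j\big],\qquad
G_k=N_0\nu^\top\beta_0+\sum_{j<k}V_j(\tilde y_j-\phi_j^\top\zeta_k).
\]
Condition on all the variables $\Pi\phi_j$, $|V_j|$ and $|y_{j+1}|$. They determine every $\zeta_k$ and $\tilde y_j$. The signs of the $V_j$ remain independent and uniform, because $(V_j,w_{j+1})$ and $(-V_j,-w_{j+1})$ have the same law.

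The vector $\zeta_k$ minimizes $N_0\|\zeta-\zeta_0\|^2+\sum_{j<k}(\tilde y_j-\phi_j^\top\zeta)^2$ over $\nu^\perp$. Comparing with $\zeta=0$, we find that w.h.p.
\[
\sum_{j<k}(\tilde y_j-\phi_j^\top\zeta_k)^2\le N_0b_0^2+\sum_{j<k}\tilde y_j^2\le N_k(\log d)^6\max_{j\le k}b_j^2 .
\]
Here we used that w.h.p.\ all $|U_j|$, $|V_j|$ and $|y_{j+1}|$ are at most $\log d$. Hoeffding's inequality for the signs, a union bound over $k$, Assumption \ref{a3} and (\ref{Ak}) now give $|G_k|\le d^{o(1)}\sqrt{N_k}\,b_0A_k$. Fix $\varepsilon>0$ with $\chi(t)+2\varepsilon<0$, and take $g=d^{1/2+\varepsilon}b_0$. Then w.h.p.
\begin{equation}\label{Gk}
|G_k|\le\rho_kgB_k\qquad\text{for all }k\le n .
\end{equation}

We apply Lemma \ref{pert} with $m=0$, stopping also when $\|\delta_k\|>(\log d)^{-2}$. By (\ref{mat}), (\ref{ident}) and (\ref{Gk}),
\[
\|\delta_k-D_k/N_k\|\le C\rho_kR_k/N_k,\qquad\|\delta_k\|\le CR_k/N_k .
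\]
By (\ref{psib}),
\[
\E_kY_k=M(\beta_k)-M(\zeta_k)=\nabla M(\zeta_k)\delta_k+O(\|\delta_k\|^2),\qquad\E_k\|Y_k\|^2\le Cd\|\delta_k\|^2 .
\]
So (\ref{pertc}) holds with $\epsilon_k=C\rho_k+C(\log d)^{-2}$. The lemma and (\ref{Ak}) show that w.h.p.
\begin{equation}\label{close}
\|\beta_k-\zeta_k\|\le d^{\chi(t_k)+2\varepsilon}
\end{equation}
up to and including the stopping time. The right side is below $(\log d)^{-2}$, so w.h.p.\ no stopping occurs and (\ref{close}) holds for all $k\le n$. Since $\nu^\top\zeta_n=0$ and $\varepsilon$ is arbitrary, this is the upper bound in part 1).

\textbf{Step 4: The matching lower bound for $t<t^*$.}

We construct several data sets with nearly the same law whose values of $\nu^\top\beta_n$ are far apart. Fix an integer $L$ and a small $\varepsilon\in(0,t)$. Put $m=\lceil d^{1+\varepsilon}\rceil$ and $\omega=1/(\sqrt m\log d)$. For $\ell=0,\dots,L$, let
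\[
y_{k+1}^{(\ell)}=y_{k+1}+\ell\omega U_k\,\mathbb I_{\{m\le k<2m\}} .
\]
Let $\beta_k^{(\ell)}$ and $h_k^{(\ell)}$ be produced by (\ref{em}) from these outputs and the same regressors.

The shift at time $k$ depends only on $\phi_k$ and earlier data, and the original data can be recovered recursively from the shifted data. By the chain rule, the Kullback--Leibler divergence between the two data laws is $m\ell^2\omega^2/2=o(1)$. By Pinsker's inequality, the laws of $\beta_n^{(\ell)}$ and $\beta_n$ differ by $o(1)$ in total variation.

For $k\ge m$, now let $D_k=h_k^{(\ell)}-h_k$ and $g=m\omega b_m/B_m$, so that $\beta_k^{(\ell)}-\beta_k=P_kD_k$. By (\ref{bb}) and (\ref{Ak}),
\begin{equation}\label{scale}
\frac{gB_k}{N_k}\asymp\frac{\omega b_mA_k}{A_m}=d^{\chi(t_k)+O(\varepsilon)},
\end{equation}
where the constant in $O(\varepsilon)$ depends only on $\eta$. On the block $m\le k<2m$, relations (\ref{logb}), (\ref{bb}) and (\ref{close}) give, for small $\varepsilon$,
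\[
b_k\asymp b_m,\qquad\omega b_k\asymp gB_k/N_k,\qquad\|\beta_k-\zeta_k\|\le d^{-1/4}b_k .
\]
We stop also when $\|P_kD_k\|>(\log d)^{-2}$. Split the increment of $D_k$ as $Y_k=Y_k'+Y_k''$, where
\begin{align*}
Y_k'&=\phi_k\big[\psi(\phi_k^\top\beta_k^{(\ell)},y_{k+1}^{(\ell)})-\psi(\phi_k^\top\beta_k,y_{k+1}^{(\ell)})\big],\\
Y_k''&=\phi_k\big[\psi(\phi_k^\top\beta_k,y_{k+1}^{(\ell)})-\psi(\phi_k^\top\beta_k,y_{k+1})\big].
\end{align*}
By (\ref{psib}), (\ref{mat}) and (\ref{close}),
\begin{equation}\label{Y1}
\E_kY_k'=\frac{\nabla M(\zeta_k)D_k}{N_k}+O\Big(\big(\rho_k+(\log d)^{-2}\big)\frac{R_k}{N_k}\Big).
\end{equation}
The term $Y_k''$ vanishes off the block. On the block, the Lipschitz property of $H$ gives
\begin{equation}\label{Y2}
\begin{aligned}
\E_kY_k''&=\ell\omega\,\E_k[\phi_kU_kH(b_kU_ky_{k+1})]+O\big(\omega\|\beta_k-\zeta_k\|+\omega^2b_k\big)\\
&=\ell\omega b_k\,\frac{J(b_k)-F(b_k)}{\eta}\,\nu+O(d^{-1/4}\omega b_k).
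\end{aligned}
\end{equation}
In the second line, the component along $\nu$ comes from (\ref{JF}). The other components vanish because $y_{k+1}$ is symmetric and independent of $\Pi\phi_k$. The bounds (\ref{psib}) also give
\begin{equation}\label{Y3}
\E_k\|Y_k\|^2\le CdR_k^2/N_k^2,\qquad\E_k(\nu^\top Y_k)^2\le CR_k^2/N_k^2 .
\end{equation}
Thus Lemma \ref{pert} applies with $\epsilon_k=C\big(\rho_k+(\log d)^{-2}+\mathbb I_{\{k<2m\}}\big)$, and $\max_kR_k/(gB_k)=O_P(1)$. By (\ref{scale}), for small $\varepsilon$ no stopping occurs w.h.p.

Next, we have the telescoping sum
\[
\frac{\nu^\top D_n}{gB_n}=\sum_{k=m}^{n-1}\frac{\nu^\top Y_k-J(b_k)\nu^\top D_k/N_k}{gB_{k+1}} .
\]
If we stop when $R_k/(gB_k)$ exceeds a large constant, then by (\ref{Y3}) the martingale part of this sum has variance $O(1/m)$. The error terms in (\ref{Y1}) and (\ref{Y2}) contribute $O_P(\rho_m+1/\log d)=o_P(1)$. Therefore
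\[
\frac{\nu^\top D_n}{gB_n}=\ell\,\Gamma+o_P(1),\qquad
\Gamma=\sum_{k=m}^{2m-1}\frac{\omega b_k(J(b_k)-F(b_k))}{\eta gB_{k+1}} .
\]
The variable $\Gamma$ does not depend on $\ell$. It is at least $c$ w.h.p., because $J-F$ is continuous and positive on $[0,C]$. Using (\ref{mat}) once more, we obtain
\[
\nu^\top\beta_n^{(\ell)}-\nu^\top\beta_n=(\ell\,\Gamma+o_P(1))\,gB_n/N_n .
\]
By (\ref{scale}), there is $C_1=C_1(\eta)$ such that w.h.p.\ at most one $\ell\in\{0,\dots,L\}$ satisfies $|\nu^\top\beta_n^{(\ell)}|<d^{\chi(t)-C_1\varepsilon}$. These $L+1$ events have the same probability up to $o(1)$. Hence
\[
P\big(|\nu^\top\beta_n|<d^{\chi(t)-C_1\varepsilon}\big)\le\frac1{L+1}+o(1).
\]
Since $L$ is arbitrary and $\varepsilon$ is arbitrarily small, part 1) is proved.

\textbf{Step 5: Convergence for $t>t^*$.}

Fix a small $\varepsilon<t^*/2$ and let $i_0=\lfloor d^{1+t^*-\varepsilon}\rfloor$, so that $\rho_{i_0}=O(d^{-t^*/4})$. Put $\hat\beta_k=h_k/N_k=\beta_k+O(\rho_k)$. By part 1), w.h.p.\ $|\nu^\top\hat\beta_{i_0}|\ge d^{-(3\eta^2+1)\varepsilon}$. Equation (\ref{hk}) gives
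\[
\hat\beta_{k+1}=\hat\beta_k+\frac{f(\hat\beta_k)+O(\rho_k)+\Xi_k}{N_{k+1}},\qquad\E_k\Xi_k=0,\qquad\E_k\|\Xi_k\|^2\le Cd .
\]
By Doob's inequality, all accumulated errors after time $i_0$ are $O_P(\rho_{i_0})$. Gronwall's inequality then shows that w.h.p., for all $k\ge i\ge i_0$,
\begin{equation}\label{track}
\|\hat\beta_k-\Psi_T\hat\beta_i\|\le Cd^{-t^*/5}e^{CT},\qquad T=\log(N_k/N_i).
\end{equation}
By Lemma \ref{flow}, the flow from $\hat\beta_{i_0}$ reaches $\{\varrho\le\theta_0\}$ at a time $T=O(\varepsilon\log d)$. For small $\varepsilon$, the right side of (\ref{track}) is then $o(1)$, and the corresponding index $k$ satisfies $t_k<(t^*+t)/2$.

From this index on, apply (\ref{track}) on consecutive intervals with $1\le T\le3$. On each of them, $\varrho(\hat\beta)$ contracts by the factor $e^{-c}$, up to an additive error $O(d^{-t^*/5})$. There are at least $c\log d$ such intervals before time $n$. Hence $\varrho(\beta_n)\to0$ in probability. \hfill$\blacksquare$

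\subsection{Proof of Theorem \ref{t3}}
Let $\Phi_{i,k}$ be the random map that sends $\beta_i$ to $\beta_k$ under (\ref{em}). Given the regressors, it depends only on $w_{i+1},\dots,w_k$. We need an ODE approximation that includes derivatives, which is proved in the Appendix.

\begin{lemma}\label{block}
Let $\mathcal K$ be a closed ball. There is $C$ such that, for every $\varepsilon'>0$ and all sufficiently small $\alpha>0$, the following holds almost surely for all large $i$, with $i'=\lceil(1+\alpha)i\rceil$:
\begin{equation}\label{blk}
\max_{i\le k\le i'}\|\Phi_{i,k}-\mathrm{id}\|_{C^0(\mathcal K)}\le C\alpha,\qquad
\|\Phi_{i,i'}-\mathrm{id}-\alpha f\|_{C^1(\mathcal K)}\le\varepsilon'\alpha .
\end{equation}
\end{lemma}

\textbf{Step 1: Curves crossing a neighborhood of $\mathcal S$.}

Write $x=\nu^\top\beta$ and $b=\|\Pi\beta\|$, and let $\mathcal U=\{|x|\le\theta,\ |b-\bar b|\le\theta\}$. The field $f$ is $C^1$. By symmetry, $\nu^\top f$ is odd in $x$, while $\Pi f$ is even in $x$ and parallel to $\Pi\beta$. Put $\mu=-\bar bF'(\bar b)>0$. Proposition \ref{prop} gives, uniformly on $\mathcal U$ as $\theta\to0$,
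\[
\nu^\top f=(\lambda+o(1))x,\qquad
\Pi f=\big(-\mu(b-\bar b)+o(\theta)\big)\frac{\Pi\beta}b,\qquad
-I\le\nabla f\le(\lambda+o(1))I .
\]
Fix $\varepsilon>0$. Choose $\theta$, then $\varepsilon'$, then $\alpha$ small enough, with $2\theta+C\alpha\le\delta$. Every map $\Phi_{i,i'}$ satisfying (\ref{blk}) then has three properties on $\mathcal U$:
\begin{itemize}
\item it preserves the inequality $|b-\bar b|\le\theta$;
\item it sends the face $x=\theta$ into $\{x>\theta\}$ and the face $x=-\theta$ into $\{x<-\theta\}$;
\item its Jacobian has norm at most $(1+\alpha)^{\lambda+\varepsilon}$.
\end{itemize}
Call a curve \emph{crossing} if it lies in $\mathcal U$ and joins these two faces. By the first two properties, the image of a crossing curve contains a crossing subcurve.

\textbf{Step 2: One output generates a crossing curve.}

Condition on the regressors. Almost surely $kP_k\to I$, and $\phi_k$ visits every open cone infinitely often. Let $\mathcal G_m$ be the event that (\ref{blk}) holds for all $i\ge m$. Its conditional probability tends to $1$, and it is conditionally independent of $y_1,\dots,y_m$.

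Take a unit vector $\xi\perp\nu$, and put
\[
p_1=\bar b\xi-2\theta\nu,\qquad p_2=\nu+(3\theta/\bar b)\xi .
\]
Then $p_1^\top p_2=\theta>0$. For small $\theta$, the segment $\{p_1+sp_2:\theta/2\le s\le4\theta\}$ runs from $\{x<-\theta\}$ to $\{x>\theta\}$ inside $\{|b-\bar b|<\theta\}$. These properties survive small changes of $p_1$ and $p_2$.

Choose $k_1$ such that $\phi_{k_1}$ points nearly along $p_1$ and $\phi_{k_1}^\top P_{k_1}h_0\ne0$. This is possible since $h_0\neq0$ and $kP_k\to I$. Then choose a large $k_2>k_1$ such that $\phi_{k_2}$ points nearly along $p_2$, and set $m=k_2+1$. We may assume that $\mathcal G_m$ has conditional probability at least $1/2$.

Suppose first that all of $y_1,\dots,y_m$ vanish except $y_{k_1+1}$ and $y_m$. By (\ref{hk}),
\[
\beta_m=P_m(h_0+\psi_1\phi_{k_1}+\psi_2\phi_{k_2}),
\]
where $\psi_1$ and $\psi_2$ are the corresponding values of $\psi$. For $u\ne0$, the function $\psi(u,\cdot)$ maps $[0,\infty)$ monotonically onto $\sgn(u)[0,\infty)$. So we can choose $y_{k_1+1}$ to make $\psi_1\phi_{k_1}/m$ close to $\pm p_1$, for one of the two signs. Then $\beta_{k_2}$ is close to $\pm p_1$, and $\psi_2$ has the same sign because $p_1^\top p_2>0$.

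As $y_m$ ranges over a suitable compact interval $\mathcal I$, the estimate $\beta_m$ therefore traces a curve close to the above segment or its negative. This curve contains a crossing subcurve. By continuity, the same is true for all $(y_1,\dots,y_{m-1})$ in a nonempty bounded open set $\mathcal O$. On $\mathcal O\times\mathcal I$, the derivative $\partial\beta_m/\partial y_m$ is bounded, and the Gaussian density of the outputs is bounded below.

\textbf{Step 3: The probability of staying.}

Put $m_0=m$ and $m_{j+1}=\lceil(1+\alpha)m_j\rceil$. For $n\ge m$, take $j$ with $m_j\le n<m_{j+1}$, so that $(1+\alpha)^j\le n$. Fix earlier outputs in $\mathcal O$ and later noise in $\mathcal G_m$.

By Step 1, there are nested intervals $\mathcal I\supset\mathcal I_0\supset\dots\supset\mathcal I_j$ such that $y_m\mapsto\beta_{m_i}$ is a crossing curve on $\mathcal I_i$. The last curve has length at least $2\theta$ and speed at most $C(1+\alpha)^{j(\lambda+\varepsilon)}$. Hence $|\mathcal I_j|\ge cn^{-\lambda-\varepsilon}$. For $y_m\in\mathcal I_j$, the first bound in (\ref{blk}) gives $\dist(\beta_n,\mathcal S)\le\delta$. By Fubini's theorem, almost surely
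\[
\liminf_{n\to\infty}n^{\lambda+\varepsilon}P\big(\dist(\beta_n,\mathcal S)\le\delta\,\big|\,\{\phi_k\}\big)>0 .
\]
Fatou's lemma removes the conditioning. Since $\varepsilon$ is arbitrary, (\ref{tail}) follows.

On $\mathcal S$ we have $\varrho>\eta$. This gives the mean-square bound and, because $\lambda<1$, the divergence of $\sum_kP(\varrho(\beta_k)>\eta/2)$. Finally,
\[
\err(\beta)=\tfrac12-\tfrac12\big|\E[\sgn(\beta^\top\phi)\sgn(\beta^{*\top}\phi+w)]\big| .
\]
This function is continuous for $\beta\ne0$ and equals $1/2$ on $\mathcal S$. By the sign rule, its minimum is attained at $\beta^*$ and is less than $1/2$. Summing (\ref{tail}) with a small $\delta$ proves the clustering bound. \hfill$\blacksquare$

\section{Conclusion}\label{concl}
The online EM algorithm of \cite{llg} leaves its saddle points at a rate below $1$ for every rotation-invariant regressor law. For Gaussian regressors and an initial gain of order $1/d$, this forces more than $d^{3/2}$ samples from a random start of fixed length. A start of length $d^{-1/4}$ reduces the number to $d^{1+1/(4\eta^2)+o(1)}$, and no other shrinkage does better. In fixed dimension, the same inequality rules out a mean-square error of order $1/n$ for all initial values.

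These are limits of the algorithm, not of the identification problem. Theorem \ref{t2} does not cover initial gains much larger than $1/d$, such as $P_0=I$, for which LS is ill-conditioned near $k=d$. That case, dependent regressors in growing dimension, and the two-step algorithm of \cite{llg} for asymmetric mixtures remain to be studied.

\appendix
\noindent\emph{Proof of Proposition \ref{prop}:}
The map $M$ commutes with every orthogonal map that sends $\nu$ to $\pm\nu$. Hence $M(\zeta)=F(\|\zeta\|)\zeta$ on $\nu^\perp$, and $\nu$ is an eigenvector of $\nabla M(\zeta)$ with eigenvalue $J(b)$. The eigenvalues on $\nu^\perp$ are $F(b)+bF'(b)$ and, if $d>2$, also $F(b)$. By rotation invariance,
\[
(U\partial_V-V\partial_U)\big[V\psi(bU,\eta V+w)\big]=U\psi(bU,y)+\eta UVH(bUy)-bV^2y^2\sech^2(bUy)
\]
has mean zero. This is the identity in (\ref{JF}). Its positivity follows from the sign rule, so $J(b)$ is the largest eigenvalue.

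The zeros of $f$ in $\nu^\perp$ are thus $0$ and $\mathcal S$. Let $\bar\psi(u,v)=\E_w\psi(u,v+w)$. For $y\sim\mathcal N(v,1)$ we have $\E[y\,|\,|y|]=y\tanh(vy)$, so $\bar\psi(v,v)=v$ and $f(\beta^*)=0$. Since $\nu^\top M(a\nu)/a$ strictly decreases in $a>0$, the only nonzero zeros on $\R\nu$ are $\pm\beta^*$.

For the remaining $\beta$ we use the reflection argument of \cite{llg}. As $f$ is odd, assume $\nu^\top\beta>0$. Let $\xi'$ be the unit vector in $\mathrm{span}\{\beta,\nu\}$ with $\xi'\perp\beta$ and $\nu^\top\xi'>0$. Put $X_1=\beta^\top\phi/\|\beta\|$ and $X_2=\xi'^\top\phi$, so that $\beta^{*\top}\phi=a_1X_1+a_2X_2$ with $a_1,a_2>0$. The function $\bar\psi$ is odd in $u$ and even in $v$. For $u>0$ it strictly increases with $|v|$, by the sign rule for $H$. Therefore
\[
\xi'^\top f(\beta)=2\E\Big[X_2\big\{\bar\psi(\|\beta\|X_1,a_1X_1+a_2X_2)-\bar\psi(\|\beta\|X_1,a_1X_1-a_2X_2)\big\}\mathbb I_{\{X_1,X_2>0\}}\Big]>0,
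\]
and $\beta$ is not a zero. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Lemma \ref{mix}:}
We have $\cosh x=\prod_{j\ge1}(1+c_jx^2)$ with $c_j=4/((2j-1)^2\pi^2)$. So we may take $\Theta=\sum_jc_j\Gamma_j$, where the $\Gamma_j$ are independent gamma variables of shape $2$ and scale $1$. Integrating in $x$ gives
\[
\E\Theta^{-1}=2\int_0^\infty x\sech^2x\,dx=2\log2,\qquad
\E\Theta^{-3/2}=\frac4{\sqrt\pi}\int_0^\infty x^2\sech^2x\,dx=\frac{\pi^{3/2}}3 .
\]
By H\"older's inequality, $\E\Theta^{-4/3}\le(2\log2)^{1/3}(\pi^{3/2}/3)^{2/3}<1.685$. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Lemma \ref{flow}:}
The identity $\bar\psi(v,v)=v$ gives $\E_w[y^2\sech^2(vy)]=1-\mathrm{Var}_w\,\psi(v,y)$. Hence
\[
\nabla f(\beta^*)=-\E\big[\phi\phi^\top\mathrm{Var}_w\,\psi(\beta^{*\top}\phi,y)\big]\le-2cI,
\]
with $c$ independent of $d$. Since $\nabla f$ is Lipschitz, the first assertion follows.

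Every plane containing $\nu$ is invariant and carries the flow for $d=2$, so we work in such a plane. Write $x=\nu^\top\beta$. Since $\|M\|\le\sqrt{1+\eta^2}$, the half-disc $\{x\ge0,\ \|\beta\|\le K\}$ is forward invariant. On it $\dot x=x\,q(\beta)$, where $q$ is continuous and equals $J(\|\beta\|)-1$ on the axis $x=0$.

On that axis the norm obeys $\dot b=b(F(b)-1)$. As $J$ is decreasing, $q\ge\lambda/2$ after a uniformly bounded time. So for some $T_0$, the integral of $q$ over $[0,T_0]$ is at least $2$ along every trajectory on the axis. By continuity and compactness, there is $\theta>0$ such that $x(T_0)\ge e\,x(0)$ whenever $0<x(0)\le\theta$. Thus a trajectory with $x(0)\ge a$ reaches $\{x\ge\theta\}$ within time $C(1+\log(1/a))$.

The planar flow is a gradient flow with finitely many equilibria, so every trajectory converges. If $x(0)>0$, the growth just proved excludes a limit on the axis, and the limit is $\beta^*$. By compactness, the time needed to pass from $\{x\ge\theta\}$ to $\{\varrho<\theta_0\}$ is bounded. The case $x(0)<0$ is symmetric. \hfill$\blacksquare$

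\medskip
\noindent\emph{Proof of Lemma \ref{block}:}
Let $Q_k(\beta)=\phi_k[\psi(\beta^\top\phi_k,y_{k+1})-\beta^\top\phi_k]$. Then $Q_k(0)=0$, $\E Q_k=f$ and $\|\nabla Q_k\|\le Z_k:=\|\phi_k\|^2(1+y_{k+1}^2)$, which is integrable. Let $\Omega_k(\cdot)\le2Z_k$ be the modulus of continuity of $\nabla Q_k$. By dominated convergence, $\E\Omega_0(a)\to0$ as $a\to0$.

The process $(\phi_k,w_{k+1})$ is stationary and ergodic, since it pairs an ergodic process with an independent i.i.d.\ one. Thus $kP_k\to I$. Also, for any integrable function of $(\phi_k,w_{k+1})$, the sum over $i\le k<i'$ divided by $i$ converges to $\alpha$ times its mean.

For large $i$ we therefore have $iP_{k+1}=I+O(\alpha)$ on this block, and $\sum_k\|P_{k+1}\|Z_k\le C\alpha$. It follows that $\|\nabla\Phi_{i,k}-I\|\le C\alpha$ everywhere. Since $\Phi_{i,k}(0)=0$, the first bound holds. Inserting these estimates into the recursion gives, uniformly on $\mathcal K$,
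\begin{align*}
\Phi_{i,i'}(\beta)-\beta&=\frac1i\sum_{k=i}^{i'-1}Q_k(\beta)+O(\alpha^2),\\
\nabla\Phi_{i,i'}(\beta)-I&=\frac1i\sum_{k=i}^{i'-1}\nabla Q_k(\beta)+O\big(\alpha^2+\alpha\,\E\Omega_0(C\alpha)\big).
\end{align*}
The two averages converge to $\alpha f$ and $\alpha\nabla f$ at every point of a countable dense set. The bounds by $Z_k$ and $\Omega_k$ make this convergence uniform on $\mathcal K$. The remaining errors are $o(\alpha)$ as $\alpha\to0$, which proves the second bound. \hfill$\blacksquare$

\end{document}
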